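\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}

\title{Quantifying the gain guaranteed by a second dependent partition\\ in Gaussian model-based clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the double partition mixture of Bouvet, El Kolei and Marbac, two blocks of variables are driven by two dependent latent partitions, and observing the second block is stated to reduce strictly the Bayes error of the first partition. This can fail. We determine how large the reduction must be when the $K$ clusters of the first partition are Gaussian and have overlap at least $r$, the overlap being the Bayes error whenever each cluster is recovered at least half of the time. Suppose that the second block separates every two of these clusters by at least $\tau$ in total variation. For fixed $K$ and fixed small $r$, the smallest possible reduction, over all such mixtures in all dimensions, has order $\tau^{m+1}/\ln^{m-1}(1/\tau)$ as $\tau\to0$, where $m=\lceil\log_2K\rceil$. If the clusters share their covariance matrix, it has order $r\tau^2/\sqrt{\ln(K/r)}$ for all small $r$ and $\tau$, with absolute constants. If the covariances are free and the second block only separates two groups of clusters with overlap at least $r$, the order is $\tau^K/\ln^{K-2}(1/\tau)$, again for fixed $K$ and small $r$. The proofs combine dimension-free lower bounds on the probability that the two largest posterior probabilities nearly tie with a Cantor-type construction.
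\end{abstract}

\section{Introduction}
The same individuals can often be clustered in several meaningful ways \citep{GS07,MV19}. In their analysis of swimming technique, \citet{BEM23} attach two latent labels to each athlete, one for the stroke pattern and one for its repeatability. Each label governs its own block of basis coefficients, and the joint law of the labels is left free. The same structure is used by \citet{GBW20} to test whether two clusterings are independent. The theoretical argument of \citet{BEM23} for a joint analysis is their Lemma~2, according to which dependence between the labels makes the maximum \emph{a posteriori} (MAP) rule based on both blocks strictly more accurate than the rule based on one block. The lemma gives no size for this gain. We ask what its best quantitative form is for Gaussian components, which are the components fitted in that paper.

The benefit of auxiliary variables in Gaussian mixtures has been studied by \citet{MLM15} and, in a low-noise regime, by \citet{Renna16}. The \emph{largest} possible gain is known. Theorems~1 and~2 of \citet{CCPT23}, applied conditionally on the first block, bound the relative reduction of the error by the largest total variation distance between two conditional laws of the second block. The \emph{smallest} possible gain is more delicate. In decision theory, weak information typically has a value of second order \citep{RS84}, and \citet[Theorem~7]{DG20} prove two-sided quadratic bounds under a curvature assumption. Their constants depend on the decision problem, so they give no guarantee over a class of mixtures.

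Weak information matters only for individuals whose two leading posterior probabilities are close. The margin condition of \citet{MT99} bounds the probability of this event from above, whereas we need a bound from below. \citet{GGM20} give such a bound for two Gaussian classes with a common covariance. With two classes and unequal covariances, the event is a level band of one quadratic polynomial. For a single polynomial under a log-concave measure, dimension-free estimates go back to \citet{CW01} and \citet{NSV03}, and lower deviation and isoperimetric bounds are due to \citet{AK18}. With three or more classes a new difficulty appears: a tie between two clusters is worthless if a third cluster dominates both. We know of no earlier bound that accounts for this masking.

In this article, we show that masking changes the exponent, and we find the new exponent. Assume that the parameters are known, that the $K$ clusters are Gaussian with an overlap bounded from below, and that the second block separates each pair of clusters by $\tau$ in total variation. Up to a power of $\ln(1/\tau)$, which we also determine, the worst-case gain is
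\[
\tau^{\,1+\lceil\log_2K\rceil}.
\]
It is thus quadratic for two clusters, cubic for three or four, quartic for five to eight, and so on, whatever the dimension. With a common covariance matrix it is quadratic for every $K$. If the second block only separates two overlapping groups of clusters with free covariances, the exponent rises to $K$. These are worst-case statements, and the least favourable mixture depends on $\tau$. For free covariances, we pass from $\R^d$ to a segment by localization \citep{LS93,Kla17}, as is customary for polynomial inequalities. The main new steps are a counting argument for upper envelopes of parabolas and a construction that matches it.

Section~\ref{sec:model} describes the model and shows that some overlap assumption is needed. Section~\ref{sec:gain} states the bounds and relates them to near ties. Section~\ref{sec:examples} presents the least favourable mixtures, and Section~\ref{sec:conclusion} concludes. The proofs are gathered in the Appendix.

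\section{Model description}\label{sec:model}
Let $V\in\{1,\ldots,K\}$ and $W\in\{1,\ldots,L\}$ be the two latent labels, with $K\geq2$ and $\pi_{k\ell}=\mathbb P(V=k,W=\ell)>0$. The observed pair $(Y,Z)$ has density
\begin{equation}\label{eq:model}
\sum_{k=1}^K\sum_{\ell=1}^L\pi_{k\ell}f_k(y)g_\ell(z)=\sum_{k=1}^Kp_kf_k(y)q_k(z),
\qquad p_k=\sum_\ell\pi_{k\ell},\quad q_k=\sum_\ell\frac{\pi_{k\ell}}{p_k}g_\ell .
\end{equation}
Throughout, $f_1,\ldots,f_K$ are distinct nondegenerate Gaussian densities on $\R^d$, and $\mu_k$ is the law with density $f_k$. The densities $g_\ell$ are arbitrary. With $F_k=p_kf_k$, the \emph{gain}
\[
G=\iint\max_kF_k(y)q_k(z)\,dz\,dy-\int\max_kF_k(y)\,dy
\]
is the error of the MAP estimator of $V$ based on $Y$ minus that of the MAP estimator based on $(Y,Z)$. Lemma~2 of \citet{BEM23} asserts that $G>0$ when the labels are dependent, the densities are continuous and the two marginal mixtures are identifiable. These assumptions do not suffice.

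\begin{example}\label{ex:zero}
Let $K=L=2$, $p_1=9/10$, $\mu_1=\mathcal N(0,4)$ and $\mu_2=\mathcal N(0,1)$. Let $g_1,g_2$ be distinct Gaussian densities, $\mathbb P(W=1\mid V=1)=2/3$ and $\mathbb P(W=1\mid V=2)=1/3$. Then $f_2\leq2f_1$ and $q_2\leq2q_1$, so $F_2<F_1$ and $F_2q_2<F_1q_1$ everywhere. Both MAP rules always return cluster $1$, and $G=0$.
\end{example}

To exclude this situation, let $e_k$ be the probability that the MAP rule based on $Y$ misclassifies a member of cluster $k$, and define the \emph{overlap}
\[
\omega=\sum_{k=1}^Kp_k\min(e_k,1-e_k).
\]
The overlap vanishes only if this rule is almost everywhere constant. It equals the error of the rule as soon as $e_k\leq1/2$ for all $k$. We say that $Z$ is \emph{$\tau$-separating} if $\TV(q_j,q_k)\geq\tau$ for all $j\neq k$, where $\TV(q,q')=\frac12\int|q-q'|$.

When the $g_\ell$ are linearly independent, $q_j\neq q_k$ means that rows $j$ and $k$ of $(\pi_{k\ell})$ are not proportional. Dependence of the labels only ensures this for some pairs, so we also consider a weaker notion. A \emph{split} is a nonempty proper subset $S$ of $\{1,\ldots,K\}$. Let $A_S\subset\R^d$ be the region where the MAP rule based on $Y$ returns an element of $S$, and put
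\[
\omega_S=\sum_{k=1}^Kp_k\min\{\mu_k(A_S),1-\mu_k(A_S)\}.
\]
We say that $Z$ \emph{$\tau$-separates $S$} if $\TV(q_j,q_k)\geq\tau$ for all $j\in S$ and $k\notin S$.

Below, $c$, $C$ and $c_0$ are positive absolute constants, and the first two may change from line to line. Subscripts, as in $c_{K,r}$, indicate a dependence on other quantities. We write $\Phi$ for the standard normal distribution function, $|\cdot|$ for the Lebesgue measure of a subset of $\R$, and
\[
m=\lceil\log_2K\rceil,\qquad \cL_\tau=\ln(1/r)+m\ln(m/\tau).
\]

\section{Gain guaranteed by the second partition}\label{sec:gain}
We first state the worst-case bounds, and then reduce them to a geometric property of the mixture followed by $Y$.

\subsection{Worst-case bounds}
Let $\cG_K(\tau,r)$ be the infimum of $G$ over all models \eqref{eq:model}, with any $d$ and $L$, such that $\omega\geq r$ and $Z$ is $\tau$-separating. This is the largest gain that can be promised from $K$, $\tau$ and $r$ alone.

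\begin{theorem}\label{thm:main}
For all $K\geq2$ and $\tau,r\in(0,c_0]$,
\[
c^m\,\frac{r\,\tau^{m+1}}{\ln(1/r)\,\cL_\tau^{\,m-1}}\;\leq\;\cG_K(\tau,r)\;\leq\;C^m\,\frac{r\,\tau^{m+1}}{\sqrt{\ln(1/r)}\,\cL_\tau^{\,m-1}} .
\]
If $K$ is a power of two, $\sqrt{\ln(1/r)}$ can be replaced by $\ln(1/r)$ in the upper bound.
\end{theorem}

For fixed $K$ and $r\leq c_0$, the worst-case gain therefore has exact order $\tau^{m+1}/\ln^{m-1}(1/\tau)$. For fixed $\tau,r\leq c_0$ and $K\to\infty$, the theorem gives
\[
\cG_K(\tau,r)=\exp\{-(1+o(1))\log_2K\cdot\ln\ln K\},
\]
which is smaller than any negative power of $K$. The picture is very different for the infimum $\cG_K^{\rm com}(\tau,r)$ restricted to models in which the $f_k$ have a common covariance matrix.

\begin{theorem}\label{thm:com}
For all $K\geq2$ and $\tau,r\in(0,c_0]$,
\[
c\,\frac{r\,\tau^2}{\sqrt{\ln(K/r)}}\;\leq\;\cG_K^{\rm com}(\tau,r)\;\leq\;C\,\frac{r\,\tau^2}{\sqrt{\ln(K/r)}} .
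\]
\end{theorem}

Next, let $\cG_K^{\rm split}(\tau,r)$ be the infimum of $G$ over all models \eqref{eq:model} with a split $S$ such that $\omega_S\geq r$ and $Z$ $\tau$-separates $S$.

\begin{theorem}\label{thm:split}
For all $K\geq2$ and $\tau,r\in(0,c_0]$,
\[
c_{K,r}\,\frac{\tau^K}{\ln^{K-2}(1/\tau)}\;\leq\;\cG_K^{\rm split}(\tau,r)\;\leq\;C_{K,r}\,\frac{\tau^K}{\ln^{K-2}(1/\tau)} .
\]
\end{theorem}

This repairs the strict inequality for Gaussian components. Indeed, if the MAP rule based on $Y$ returns each of two clusters $j,k$ with positive probability and $q_j\neq q_k$, then the split $S=\{i:q_i=q_j\}$ has $\omega_S>0$, and so $G>0$.

The last result shows that exponents larger than two require very unequal covariances. A constraint in the manner of \citet{Hat85} restores a quadratic gain.

\begin{proposition}\label{prop:ratio}
Let $\tau,r\in(0,1/2]$ and $\kappa\geq1$. Assume that $\omega\geq r$, that $Z$ is $\tau$-separating and that the covariance matrices of the $f_k$ satisfy $\Sigma_j\preceq\kappa^2\Sigma_k$ for all $j,k$. Then
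\[
G\geq c\,\frac{r\,\tau^2}{K^3\,\kappa\ln(K\kappa/r)} .
\]
\end{proposition}

The lower bounds use only that $Y$ and $Z$ are independent given $V$. Hence they also apply when $Z$ is a conditionally independent dimension that a selection procedure might discard. The upper bounds are obtained with Gaussian $g_\ell$, diagonal covariance matrices, $L\leq2K$, and $e_k<1/2$ for all $k$. Those of Theorems~\ref{thm:main} and~\ref{thm:split} use $d=1$, and extend to any $d$ by appending irrelevant coordinates.

\subsection{From the gain to the probability of a near tie}
Put $\psi_k=\ln F_k$. Let $M(y)$ be the difference between the largest and the second largest of the $\psi_k(y)$, and let $M_S=|\max_{k\in S}\psi_k-\max_{k\notin S}\psi_k|$. Define
\[
T(\eta)=\int_{\{M\leq\eta\}}\max_kF_k,\qquad T_S(\eta)=\int_{\{M_S\leq\eta\}}\max_kF_k .
\]
Thus $T(\eta)$ is the probability that $Y$ is correctly classified with log-odds at most $\eta$ against the runner-up. The next two lemmas show that the least favourable second block yields a gain between $c\tau T(c\tau)$ and $C\tau T(C\tau)$.

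\begin{lemma}\label{lem:gain}
(i) If $Z$ is $\tau$-separating, then $G\geq\frac\tau2T(\frac\tau2)$. If $Z$ $\tau$-separates $S$, then $G\geq\frac\tau2T_S(\frac\tau2)$.

(ii) If $q_j\leq e^\eta q_k$ for all $j,k$, then $G\leq(e^\eta-1)T(\eta)$. If moreover $q_k$ depends only on whether $k\in S$, then $G\leq(e^\eta-1)T_S(\eta)$.
\end{lemma}

\begin{lemma}\label{lem:second}
Let $0<\tau\leq1/10$ and let $p_1,\ldots,p_K$ be given. There are $L\leq2K$, a positive table $(\pi_{k\ell})$ with row sums $p_k$, and distinct Gaussian densities $g_\ell$ with identity covariance, such that $Z$ is $\tau$-separating and $q_j\leq e^{9\tau}q_k$ for all $j,k$.
\end{lemma}

The lower bounds then follow from reverse margin inequalities, which concern a single Gaussian mixture and do not involve the dimension.

\begin{lemma}\label{lem:margin}
Let $\eta,r\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $\omega\geq r$, then $T(\eta)\geq c^m\,r\eta^m/\{\ln(1/r)\,\cL_\eta^{\,m-1}\}$.
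\item[(ii)] If $\omega\geq r$ and the covariance matrices are equal, then $T(\eta)\geq c\,r\eta/\sqrt{\ln(K/r)}$.
\item[(iii)] If $\omega_S\geq r$, then $T_S(\eta)\geq c_{K,r}\,\eta^{K-1}/\ln^{K-2}(1/\eta)$.
\item[(iv)] If $\omega\geq r$ and $\Sigma_j\preceq\kappa^2\Sigma_k$ for all $j,k$, then $T(\eta)\geq c\,r\eta/\{K^3\kappa\ln(K\kappa/r)\}$.
\end{enumerate}
\end{lemma}

\section{Least favourable mixtures}\label{sec:examples}
On the real line the $\psi_k$ are concave parabolas, and two of them nearly tie on a short interval around a crossing point. A narrow cluster placed on this interval hides the tie. It creates two new crossings, but they are much steeper, so the new near-tie intervals are much shorter. Each round of this operation gains a factor of about $\eta$ and doubles the number of intervals, as in the construction of a Cantor set. With $K$ clusters one can afford about $\log_2K$ rounds. For a split, only one of the two new crossings lies between the groups, so each round costs a single cluster.

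To make this precise, let $U$ be the maximum of finitely many concave parabolas. We call $z$ a \emph{site of radius $t$} for $U$ if $U$ is $(1/t)$-Lipschitz on $[z-2t,z+2t]$ and
\begin{equation}\label{eq:site}
U(x)\geq U(z)-\frac{|x-z|}{t}-\frac{(x-z)^2}{2t^2}\qquad\text{for all }x\in\R .
\end{equation}
To \emph{patch} the site with height $H$ is to add the parabola $\psi(x)=U(z)+H\{1-(x-z)^2/t^2\}$.

\begin{lemma}\label{lem:patch}
Let $0<\eta\leq1/16$, $H\geq10$ and $t'=4\eta t/H$. Then $\psi-U$ has exactly two zeros $z_-<z<z_+$, and $t/2<|z_\pm-z|<3t/2$. Moreover:
\begin{enumerate}
\item[(i)] $\psi-U>\eta$ on $[z-t/2,z+t/2]$ and on $(z_-+t'/2,\,z_+-t'/2)$, while $\psi-U<-\eta$ outside $[z_--t'/2,\,z_++t'/2]$;
\item[(ii)] $z_-$ and $z_+$ are sites of radius $t'$ for $\max(U,\psi)$, and $[z_\pm-2t',z_\pm+2t']\subset\{x:t/4<|x-z|<2t\}$.
\end{enumerate}
\end{lemma}

Repeated patching gives items (i) and (iii) of the next lemma. For item (ii), we use either a light cluster next to a heavy one, or clusters at the vertices of a regular simplex.

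\begin{lemma}\label{lem:examples}
Let $K\geq2$ and $\eta,r\in(0,200^{-4}]$. For each item below, there is a mixture of $K$ Gaussian clusters with $e_k<1/2$ for all $k$ that satisfies it.
\begin{enumerate}
\item[(i)] $d=1$, $\omega\geq r$ and $T(\eta)\leq C^m\,r\eta^m/\{\sqrt{\ln(1/r)}\,\cL_\eta^{\,m-1}\}$, with $\ln(1/r)$ in place of its square root if $K=2^m$.
\item[(ii)] All covariance matrices are the identity, $\omega\geq r$ and $T(\eta)\leq C\,r\eta/\sqrt{\ln(K/r)}$.
\item[(iii)] $d=1$ and, for $S=\{1\}$, $\omega_S\geq r$ and $T_S(\eta)\leq C_K\,r\eta^{K-1}/\ln^{K-2}(1/\eta)$.
\end{enumerate}
\end{lemma}

\section{Conclusion}\label{sec:conclusion}
For overlapping Gaussian clusters with known parameters, the strict inequality of \citet{BEM23} can be replaced by explicit lower bounds whose dependence on $\tau$ is optimal, logarithms included. The guarantee depends on the covariance structure and on the number of clusters, and not on the number of basis coefficients. Since the model is symmetric, the same results apply to $W$ when the $g_\ell$ are Gaussian.

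Two gaps remain in Theorem~\ref{thm:main}. Its constants differ by a factor polynomial in $K$, and its bounds differ by a further factor $\sqrt{\ln(1/r)}$ when $K$ is not a power of two. We have not studied the cost of estimating the parameters. Comparing this cost with the gains found here would indicate when a joint fit is worthwhile in small samples.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
We have $G=\int h$, where $h(y)=\int\max_kF_k(y)q_k(z)\,dz-\max_kF_k(y)\geq0$. Fix $y$, let $a$ maximize $F_k(y)$, and let $Q_k$ be the law with density $q_k$.

(i) If $M(y)\leq\tau/2$ in the first case, or $M_S(y)\leq\tau/2$ in the second, there are an index $b$ with $F_b\geq e^{-\tau/2}F_a$ at $y$ and a set $B$ with $Q_b(B)-Q_a(B)\geq\tau$. Using $b$ on $B$ and $a$ elsewhere,
\[
h\geq F_bQ_b(B)-F_aQ_a(B)\geq F_a\{(1-\tau/2)Q_b(B)-Q_a(B)\}\geq F_a\tau/2 .
\]
(ii) We always have $F_kq_k\leq e^\eta F_aq_a$, so $h\leq(e^\eta-1)F_a$. If $M(y)>\eta$ in the first case, or $M_S(y)>\eta$ in the second, then $F_kq_k\leq F_aq_a$ for all $k$, so $h(y)=0$.
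\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $L=2^b$ be the least power of two larger than $K$. Index the second partition by $\ell\in\{0,1\}^b$, identify $k$ with its binary digits, and put $\chi_k(\ell)=(-1)^{\langle k,\ell\rangle}$. Under the uniform law, $\chi_1,\ldots,\chi_K$ are centered and orthonormal. Take $\pi_{k\ell}=p_k\{1+4\tau\chi_k(\ell)\}/L$, and let $g_\ell$ have mean $(\chi_1(\ell),\ldots,\chi_K(\ell))$. These means are distinct, because $1,2,4,\ldots,2^{b-1}$ are at most $K$. The event $\{Z_k>0\}$ has probability $1/2+4\tau\{\Phi(1)-1/2\}\geq1/2+\tau$ under $q_k$, and probability $1/2$ under $q_j$ for $j\neq k$. Finally, $q_j/q_k\leq(1+4\tau)/(1-4\tau)\leq e^{9\tau}$.
\end{proof}

The proof of Lemma~\ref{lem:margin} needs a reduction to a segment. Set
\[
\lambda=\ln(150K^3/r),\qquad t_0=1/(24K).
\]
A family $\varphi_1,\ldots,\varphi_K$ of distinct concave quadratic polynomials on $[0,1]$ is called \emph{admissible} for the split $S$ if:
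\begin{enumerate}
\item[(A1)] one of them is at least $1$ on all of $[0,1]$;
\item[(A2)] $\int_0^1e^{\varphi_j}\leq e^\lambda$ for every $j$;
\item[(A3)] some index in $S$, and also some index outside $S$, attains $\max_j\varphi_j$ on a subset of $[1/8,7/8]$ of measure at least $t_0$.
\end{enumerate}

\begin{lemma}\label{lem:segment}
Let $S$ be a split and $k$ a cluster such that $p_k\varepsilon\geq r/K$, where $\varepsilon=\min\{\mu_k(A_S),1-\mu_k(A_S)\}$. Let $N\subset\R^d$ be a Borel set. There are affine maps $\gamma:[0,1]\to\R^d$ and $\beta:[0,1]\to\R$ such that the family $\varphi_j=\psi_j\circ\gamma-\beta$ is admissible for $S$ and
\[
\int_N\max_jF_j\;\geq\;\frac{r}{18K^3}\,|\gamma^{-1}(N)| .
\]
If $\Sigma_k\preceq\kappa^2\Sigma_j$ for all $j$, then in addition $|\varphi_j''|\leq9\kappa^2$ for all $j$.
\end{lemma}

\begin{proof}
After an affine change of coordinates, $\mu_k$ is the standard Gaussian law. We apply Theorem~1.2 of \citet{Kla17} to this $CD(1,\infty)$ measure and to the function $\mathbf 1_{A_S}-\mu_k(A_S)$, which never vanishes. After normalization, it states that $\mu_k$ is a mixture of probability measures $\nu$, almost all of which have the following properties: $\nu(A_S)=\mu_k(A_S)$, and $\nu$ is carried by an open interval of a line, on which it has a smooth density $e^{-\Psi}$ with $\Psi''\geq1$ in arc length. When $d=1$ we simply take $\nu=\mu_k$.

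The set where two of the $\psi_j$ coincide is $\mu_k$-null, and $\int\sum_j(F_j/F_k)\,d\mu_k=1/p_k$. By two applications of Markov's inequality, we can fix a $\nu$ with the above properties, on whose line the $\psi_j$ are distinct, and such that
\begin{equation}\label{eq:goodneedle}
\int\sum_j\frac{F_j}{F_k}\,d\nu\leq\frac3{p_k},\qquad\nu(N)\leq3\mu_k(N).
\end{equation}

Parametrize the interval carrying $\nu$ by the quantile level $u\in(0,1)$, and put $s=\varepsilon/(16K^2)$. The crossings of the $\psi_j$ cut $(0,1)$ into at most $K^2$ intervals. Hence $A_S$ and its complement each contain an interval of length at least $16s$. Sliding a window from the center of one to the center of the other, we find $u\in[8s,1-8s]$ such that $A_S$ fills exactly half of $[u-s,u+s]$. Let $I$ be the segment corresponding to $[u-4s,u+4s]$, so that $\nu(I)=\varepsilon/(2K^2)$, and let $\gamma$ map $[0,1]$ affinely onto $I$.

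As a function of the quantile level, the density of $\nu$ has derivative $-\Psi'$, so it is concave and positive. On $[u-4s,u+4s]$ it therefore lies between $1/2$ and $3/2$ times its value at $u$. Thus $e^{-\Psi}$ varies by a factor at most $3$ on $I$, and $\nu(\cdot\mid I)$, pulled back to $[0,1]$, has a density between $1/3$ and $3$. The window $[u-s,u+s]$ leaves conditional mass $3/8$ on each side, so it corresponds to a subset of $[1/8,7/8]$. In this subset, $A_S$ and its complement each have conditional mass $1/8$, hence Lebesgue measure at least $1/24$. This gives (A3).

Since $\Psi''\geq1$ and $\Psi$ varies by at most $\ln3$ on $I$, the length $|I|$ satisfies $|I|^2/8\leq\ln3$. In particular $|I|^2\leq9$, which gives the bound on $\varphi_j''$. Choose $\beta$ so that $\varphi_k(0)=\varphi_k(1)=1$. As $\varphi_k''=-|I|^2$, we get $1\leq\varphi_k\leq1+\ln3$. This gives (A1), and also $e^{\varphi_j}\leq3e\,(F_j/F_k)\circ\gamma$. For every $h\geq0$,
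\[
\int_0^1h\circ\gamma\leq\frac{6K^2}{\varepsilon}\int h\,d\nu .
\]
Taking $h=F_j/F_k$ and using \eqref{eq:goodneedle} gives $\int_0^1e^{\varphi_j}\leq54eK^3/r\leq e^\lambda$, which is (A2). Taking $h=\mathbf 1_N$ gives $|\gamma^{-1}(N)|\leq18K^3p_k\mu_k(N)/r$. We conclude with $p_k\mu_k(N)\leq\int_N\max_jF_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}, items (i), (iii) and (iv)]
For (i) and (iv), choose $k$ with $p_k\min(e_k,1-e_k)\geq r/K$, and take $S=\{k\}$ and $N=\{M\leq\eta\}$. For (iii), choose $k$ whose term in $\omega_S$ is at least $r/K$, and take $N=\{M_S\leq\eta\}$. Apply Lemma~\ref{lem:segment}. It remains to bound from below the measure of $N'=\gamma^{-1}(N)$, which is the near-tie set of the same kind for the $\varphi_j$.

\medskip\noindent\emph{Step 1: wide parabolas have small slopes.}
Let $I_j=\{x\in[0,1]:\varphi_j(x)\geq0\}$, which is a possibly empty interval. Put $w_j=|I_j|$ and $\Lambda(t)=\lambda+\ln(2/t)$. For $0<t\leq1$, call $j$ \emph{$t$-wide} if $w_j\geq t$, and \emph{$t$-narrow} otherwise.

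Suppose that $w_j>0$ and let $h=\max_{I_j}\varphi_j$. By concavity, $\varphi_j\geq h/2$ on at least half of $I_j$, so (A2) gives $h\leq2\Lambda(w_j)$. A quadratic with values in $[0,h]$ on an interval of length $w$ has slope at most $4h/w$ in absolute value there, by A.~A.~Markov's inequality. Since $\Lambda(t)/t$ decreases,
\begin{equation}\label{eq:lip}
\max(\varphi_j,0)\text{ is }\frac{8\Lambda(t)}{t}\text{-Lipschitz on }[0,1]\text{ for every $t$-wide }j .
\end{equation}

\noindent\emph{Step 2: a tie is either visible or masked.}
Let $E_t$ be the maximum of the $t$-wide $\varphi_j$. By (A1), $E_t\geq1$. In particular, an index $j$ can attain $E_t$, or the maximum of the whole family, only on $I_j$. A \emph{$t$-tie} is a point where two $t$-wide indices attain $E_t$. For every $t\leq t_0$, (A3) and the intermediate value theorem give a $t$-tie in $[1/8,7/8]$ between an index in $S$ and an index outside $S$.

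Let $z$ be a $t$-tie between $a$ and $b$, with $[z-2t,z+2t]\subset[0,1]$. In case (iii), assume that $a\in S$ and $b\notin S$. Put
\[
\delta(t)=\frac{\eta t}{16\Lambda(t)}\leq\frac t2,\qquad B=[z-\delta(t),z+\delta(t)].
\]
By \eqref{eq:lip}, on $B$ we have $\min(\varphi_a,\varphi_b)\geq E_t(z)-\eta/2>0$ and $E_t\leq E_t(z)+\eta/2$. So every point of $B$ at which $E_t$ is the maximum of the whole family belongs to $N'$. One of the following therefore holds:
\begin{enumerate}
\item[(V)] $|N'|\geq\delta(t)$;
\item[(M)] the $t$-narrow indices attain the maximum of the whole family on a subset of $B$ of measure larger than $\delta(t)$.
\end{enumerate}

\noindent\emph{Step 3: masking divides the number of available parabolas.}
This step and the next prove (i). A \emph{state} is a pair $(z,t)$ in which $z$ is a $t$-tie and $[z-2t,z+2t]\subset[0,1]$. Its \emph{budget} is
\[
n(z,t)=1+\#\{j:\ 0<w_j<t,\ I_j\subset(z-2t,z+2t)\}.
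\]
We claim that, if (M) holds at a state $(z,t)$, there are an integer $q\geq2$ and a state $(z',t')$ with
\begin{equation}\label{eq:step}
n(z',t')\leq\frac{n(z,t)}{q},\qquad\frac{\delta(t)}{100q^2}\leq t'<t .
\end{equation}

Order the $t$-narrow indices by decreasing measure of the part of $B$ on which they attain the maximum of the whole family. Since $\sum_{i\geq1}1/(2i^2)<1$, there is an $i\geq1$ for which the first $i$ of these parts all have measure at least $\sigma=\delta(t)/(2i^2)$. Call these $i$ indices \emph{selected}. For a selected $j$, we have $\sigma\leq w_j<t$ and $I_j$ meets $B$. Hence $I_j\subset J=[z-3t/2,z+3t/2]$, and $j$ is counted in $n(z,t)$. Set $t'=\sigma/8$, so that the selected indices are $t'$-wide.

Among the sets of $t'$-ties in $J$ with mutual distances at least $\sigma/2$, let $X$ have the largest cardinality, denoted by $q_0$. First, $q_0\geq2$. Indeed, for a selected $j$, the compact set $\{\varphi_j=E_{t'}\}$ lies in $J\subset(0,1)$ and has measure at least $\sigma$. Its smallest and largest points are thus $t'$-ties at distance at least $\sigma$.

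Second, $i\leq2q_0+1$. To see this, remove from $J$ the open intervals of length $\sigma$ centered at the points of $X$. What remains consists of at most $q_0+1$ intervals, which contain no $t'$-tie by the maximality of $X$. On each of them a single $t'$-wide index attains $E_{t'}$. Any other selected index attains $E_{t'}$ only in the removed set, whose measure is at most $q_0\sigma$. Two indices coincide at finitely many points only, so there are at most $q_0$ such selected indices.

Let $q=\min(q_0,i+1)$. Then $q\geq2$ and $i\leq2q+1\leq5q/2$, so that $t'=\delta(t)/(16i^2)\geq\delta(t)/(100q^2)$. Choose $q$ points $z'$ of $X$. The intervals $(z'-2t',z'+2t')$ are disjoint and contained in $(z-2t,z+2t)$. An index counted in one of the budgets $n(z',t')$ is therefore counted in no other, is counted in $n(z,t)$, and is not selected. Hence
\[
\sum_{z'}n(z',t')\leq q+\{n(z,t)-1-i\}\leq n(z,t),
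\]
and one of the $z'$ satisfies \eqref{eq:step}.

\medskip\noindent\emph{Step 4: iteration.}
Start from a state $(z_0,t_0)$ given by Step~2. Two indices are $t_0$-wide, so its budget is at most $K-1$. Apply \eqref{eq:step} as long as (V) fails. Budgets are at least $1$, so the product of the successive integers $q$ is at most $K-1$. The process thus stops at a state $(z_s,t_s)$ satisfying (V), with $s\leq\lfloor\log_2(K-1)\rfloor=m-1$, and
\begin{equation}\label{eq:product}
t_s\geq\frac{t_0}{K^2}\prod_{i=0}^{s-1}\frac{\eta}{1600\Lambda(t_i)},\qquad
|N'|\geq\frac{t_0}{K^2}\prod_{i=0}^{s}\frac{\eta}{1600\Lambda(t_i)} .
\end{equation}
The largest of the $\Lambda(t_i)$ is $\Lambda_*=\Lambda(t_s)$. Since $2K^2/t_0\leq e^\lambda$ and $m\ln\{\Lambda_*/(2m)\}\leq\Lambda_*/2$, the first inequality in \eqref{eq:product} gives
\[
\Lambda_*\leq2\lambda+m\ln(1600\Lambda_*/\eta)\leq2\lambda+\Lambda_*/2+m\ln(3200m/\eta).
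\]
As $K\leq2^m$, it follows that $\Lambda_*\leq C\cL_\eta$. Also $\Lambda(t_0)\leq2\lambda\leq Cm\ln(1/r)$. The second inequality in \eqref{eq:product} then gives $|N'|\geq c^m\eta^m/\{\ln(1/r)\cL_\eta^{\,m-1}\}$, all powers of $K$ and $m$ being absorbed in $c^m$. With Lemma~\ref{lem:segment}, this proves (i).

\medskip\noindent\emph{Step 5: proof of (iii).}
Now put $t_{i+1}=\delta(t_i)/K$, and at each scale $t_i$ apply Step~2 to a $t_i$-tie in $[1/8,7/8]$ between $S$ and its complement. If (M) holds, some $t_i$-narrow index is maximal on a set of measure at least $t_{i+1}$, and so it is $t_{i+1}$-wide. At least two indices are $t_0$-wide, hence (V) holds for some $i\leq K-2$, and $|N'|\geq t_{K-1}$. The number $\Lambda(t_0)$ depends only on $K$ and $r$. By induction, $\Lambda(t_i)\leq C_{K,r}\ln(1/\eta)$ for $1\leq i\leq K-2$. Therefore $t_{K-1}\geq c_{K,r}\eta^{K-1}/\ln^{K-2}(1/\eta)$.

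\medskip\noindent\emph{Step 6: proof of (iv).}
Take $t=1/(16\kappa)$. If $j$ is $t$-narrow and $I_j$ meets $[1/16,15/16]$, then $I_j\subset(0,1)$. So $\varphi_j'$ vanishes somewhere in $I_j$, and $|\varphi_j'|\leq9\kappa^2w_j\leq\kappa$ on $I_j$. Together with \eqref{eq:lip}, this shows that all the functions $\max(\varphi_j,0)$ are $8\Lambda(t)/t$-Lipschitz on $[1/16,15/16]$. By (A3), two indices attain the maximum of the whole family at some $z\in[1/8,7/8]$. As in Step~2, $[z-\delta(t),z+\delta(t)]\subset N'$, and $\delta(t)\geq c\eta/\{\kappa\ln(K\kappa/r)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}, item (ii)]
We treat separately the near and the distant faces of a polyhedron, a device used by \citet{Naz03} to bound Gaussian perimeters from above. We may assume that the common covariance is the identity. Put $\varepsilon_k=\min(e_k,1-e_k)$. The clusters with $p_k\varepsilon_k\geq r/(2K)$ contribute at least $r/2$ to $\omega$. Fix one of them, and move its mean to the origin. For $j\neq k$, write the mean of cluster $j$ as $d_ju_j$ with $d_j>0$ and $\|u_j\|=1$. Then
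\[
\psi_k(x)-\psi_j(x)=d_j\{b_j-\langle u_j,x\rangle\},\qquad b_j=\frac{d_j}2+\frac{\ln(p_k/p_j)}{d_j}\geq\frac{d_j}2-\frac{\ln(2K/r)}{d_j}.
\]
Let $D=C_1\sqrt{\ln(K/r)}$, with an absolute constant $C_1\geq8$ to be chosen, and let $\delta=\eta/D\leq1$. For $s\geq0$, put $P_s=\{x:\langle u_j,x\rangle\leq b_j-s\text{ for all }j\neq k\}$. The set $P_0$ is the MAP region of cluster $k$, and it contains the $\delta$-neighbourhood of $P_\delta$.

The Gaussian isoperimetric inequality \citep{Bor75} states that the $\delta$-neighbourhood of a set of standard Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+\delta)$. With $v=\Phi^{-1}(1-e_k)$, it yields
\[
\mu_k(P_0\setminus P_\delta)\geq\Phi(v)-\Phi(v-\delta)\geq c_1\delta\varepsilon_k
\]
for an absolute $c_1>0$. For $v\leq0$, the last inequality holds because $(\ln\Phi)'\geq1/2$ on $(-\infty,0]$. For $v>0$, it holds because $\Phi'\geq\min\{\Phi'(v),\Phi'(1)\}\geq c\{1-\Phi(v)\}$ on $[v-1,v]$.

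Each point of $P_0\setminus P_\delta$ lies in a slab $\{b_j-\delta<\langle u_j,x\rangle\leq b_j\}$. If $d_j>D$, then $b_j\geq D/4+1$. The slabs with $d_j>D$ thus have total measure at most $K\delta e^{-D^2/32}$. Since $\varepsilon_k\geq r/(2K)$ and $r/K\leq1/4$, this is at most $c_1\delta\varepsilon_k/2$ for $C_1$ large enough. A point of $P_0$ in a slab with $d_j\leq D$ has $M\leq d_j\delta\leq\eta$. Hence $\mu_k(P_0\cap\{M\leq\eta\})\geq c_1\delta\varepsilon_k/2$. Multiplying by $p_k$ and summing over the retained clusters gives $T(\eta)\geq c_1r\eta/(4D)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
Put $s=|x-z|/t$. For $s\leq1/2$, we have $\psi-U\geq3H/4-1/2>1$. For $s\geq3/2$, \eqref{eq:site} gives $\psi-U\leq H(1-s^2)+s+s^2/2<-1$. For $1/2\leq s\leq2$, on either side of $z$, the function $\psi-U$ decreases with $|x-z|$ at rate at least $(2Hs-1)/t>H/(2t)$. This locates the two zeros and proves (i), because $(t'/2)\cdot H/(2t)=\eta$.

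The inclusion in (ii) follows from $2t'\leq t/20$. On $[z-2t,z+2t]$, both $U$ and $\psi$ are Lipschitz with constant $4H/t=16\eta/t'\leq1/t'$. Finally, $\max(U,\psi)\geq\psi$ with equality at $z_\pm$, while $|\psi'(z_\pm)|\leq1/t'$ and $|\psi''|=2H/t^2\leq1/t'^2$. This gives \eqref{eq:site} at $z_\pm$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
We build functions $F_k=e^{\psi_k}$ with arbitrary total mass and normalize at the end. This leaves the $e_k$ unchanged, and divides $T$, $T_S$, $\omega$ and $\omega_S$ by the total mass. Put $\alpha=1/200$.

\medskip\noindent\emph{Padding.}
Suppose that we add a cluster $F$ with identity covariance and prescribed mass, and put $o=\int\min(F,\max_kF_k)$. The misclassified mass of each old cluster increases by an amount in $[0,o]$, and that of the new cluster is at most $o$. Moreover, $T(\eta)$ increases by at most $e^\eta o$. As the mean of $F$ tends to infinity, $o\to0$ by dominated convergence. We can therefore add any number of clusters with an arbitrarily small effect on these unnormalized quantities.

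\medskip\noindent\emph{Two starting configurations.}
Configuration~A consists of $\psi_1(x)=-x^2/2$ and $\psi_2(x)=-x^2/2+\theta(x-1)$, where $\theta\geq2$ solves $e^{\theta^2/2-\theta}=\alpha/r$. The two masses are $\sqrt{2\pi}$ and $\sqrt{2\pi}\,\alpha/r$, and $\theta^2\geq\ln(1/r)$. The point $1$ is a site of radius $t_1=2\eta/\theta$, and $\{M\leq\eta\}=[1-t_1/2,1+t_1/2]$. We assign this site to generation~$1$.

Configuration~B consists of $\psi_1$ alone, with the convention $M=\infty$. The point $0$ is a site of radius $t_0=1/4$, which we assign to generation~$0$.

\medskip\noindent\emph{Heights and radii.}
Sites of generation $i$ have radius $t_i$. They are patched with the height $H_i\geq1$, and produce sites of generation $i+1$, according to
\begin{equation}\label{eq:heights}
\frac{e^{H_i}}{\sqrt{H_i}}=\frac{\alpha^{i+1}}{r\,t_i},\qquad t_{i+1}=\frac{4\eta t_i}{H_i}.
\end{equation}
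If $t_i\leq\eta^i$, then $\alpha^{i+1}/(rt_i)\geq(rt_i)^{-1/2}\geq\alpha^{-2}>e^{10}$, because $r,\eta\leq\alpha^4$. By induction,
\begin{equation}\label{eq:Hlow}
t_i\leq\eta^i,\qquad H_i\geq\max\Big\{10,\ \frac12\ln\frac1{rt_i}\Big\}.
\end{equation}
In particular $t_1\leq2\eta/\sqrt{\ln(1/r)}$ in Configuration~A, and $t_1\leq2\eta/\ln(1/r)$ in Configuration~B.

By Lemma~\ref{lem:patch}, the intervals $[z-2t_i,z+2t_i]$ of one generation are disjoint, and each is contained in the interval of its parent. A patch raises the envelope only inside its own interval. The other sites of the same generation therefore remain sites, and can be patched one after the other.

\medskip\noindent\emph{Errors and masses.}
The following holds wherever the patching is stopped. A cluster added at a site $z$ of generation $i$ remains the MAP cluster on $[z-t_i/4,z+t_i/4]$. Its standard deviation is $t_i/\sqrt{2H_i}\leq t_i/4$, so its error is less than $1/3$. In Configuration~A, the envelope changes only in $[7/8,9/8]$, so that $1-\Phi(1)\leq e_1\leq1-\Phi(7/8)$ and $e_2\leq\Phi(-7/8)$. In Configuration~B, cluster $1$ is misclassified on $[-1/8,1/8]$ and correctly classified outside $[-1/2,1/2]$. In both cases $e_k\leq0.4$ for all $k$, and the misclassified mass of cluster $1$ exceeds $0.2$.

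There are at most $2^i$ sites of generation $i$. At each of them $U(z)\leq2i$, because $U\leq0$ at the first site and $U$ grows by at most $3/2$ from a site to its children. By \eqref{eq:heights}, a cluster added there has mass $\sqrt\pi\,e^{U(z)}\alpha^{i+1}/r$. Allowing a total mass $1$ for padding, the total mass is thus at most
\[
1+\sqrt{2\pi}\Big(1+\frac\alpha r\Big)+\frac{\sqrt\pi\,\alpha}{r}\sum_{i\geq0}(2e^2\alpha)^i\leq\frac{0.03}r .
\]
It is at least $\alpha/r$, thanks to cluster $2$ in Configuration~A and to the first patch in Configuration~B. After normalization, $p_1e_1\geq r$. Hence $\omega\geq r$ and $\omega_{\{1\}}\geq r$.

\medskip\noindent\emph{Item (i).}
Patch all the sites of generation at most $m-1$. Starting from Configuration~A, this gives $2^{m-1}+1\leq K$ clusters, and we pad up to $K$. If $K=2^m$, we start from Configuration~B, which gives exactly $K$ clusters. By Lemma~\ref{lem:patch}(i) and induction, before padding, $\{M\leq\eta\}$ is covered by the intervals $[z-t_m/2,z+t_m/2]$ around the sites of generation $m$. On these intervals $U\leq2m+1$. After padding and normalization,
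\begin{equation}\label{eq:Tupper}
T(\eta)\leq C^m\,r\,t_m=C^m\,r\,t_1\prod_{i=1}^{m-1}\frac{4\eta}{H_i}.
\end{equation}
By \eqref{eq:Hlow}, $H_i\geq4i$. Hence $t_i\leq\eta^i/(i-1)!\leq(e^2\eta/i)^i\leq(\eta/i)^{i/2}$ for $i\geq1$. For $1\leq i\leq m$ we also have $\ln(m/\eta)\leq(m/i)\ln(i/\eta)$, and so \eqref{eq:Hlow} gives
\[
H_i\geq\frac14\Big\{\ln\frac1r+i\ln\frac i\eta\Big\}\geq\frac14\Big(\frac im\Big)^2\cL_\eta .
\]
Since $\prod_{i=1}^{m-1}(i/m)=m!/m^m\geq e^{-m}$, we obtain $\prod_{i=1}^{m-1}H_i\geq c^m\cL_\eta^{\,m-1}$. Inserting this and the bounds on $t_1$ into \eqref{eq:Tupper} proves (i).

\medskip\noindent\emph{Item (iii).}
Start from Configuration~A and perform $K-2$ patches, always continuing from the left child $z_-$. Let $\Delta=\max_{j\geq2}\psi_j-\psi_1$. We claim that, at the current site $z$ of radius $t$, we have $\Delta<-\eta$ on $(-\infty,z-t/2)$ and $\Delta>\eta$ on $(z+t/2,\infty)$. This is true initially. Consider a patch $\psi$ at $z$. To the left of $z_--t'/2$, the old envelope $U$ equals $\psi_1$, and Lemma~\ref{lem:patch}(i) gives $\psi<\psi_1-\eta$. On $(z_-+t'/2,z+t/2]$, it gives $\psi>U+\eta\geq\psi_1+\eta$. To the right of $z+t/2$, $\Delta$ can only increase. So the claim passes to $z_-$.

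In the end, $\{M_{\{1\}}\leq\eta\}$ lies in one interval of length $t_{K-1}$, on which the envelope is at most $2K$. After normalization, $T_{\{1\}}(\eta)\leq C_K\,r\,t_{K-1}$. Item (iii) follows from $t_1\leq\eta$ and $H_i\geq\frac12\ln(1/\eta)$ for $i\geq1$.

\medskip\noindent\emph{Item (ii).}
If $K\leq1/r$, pad Configuration~A up to $K$ clusters, without any patch. Then $T(\eta)\leq Crt_1\leq Cr\eta/\sqrt{\ln(1/r)}$, and $\ln(K/r)\leq2\ln(1/r)$.

If $K>1/r$, take $K-1$ clusters of mass $1/(K-1)$ in $\R^{K-1}$, with identity covariance, whose means are $a$ times the vectors of the canonical basis. Under cluster $k$, the variable $\psi_k-\max_{j\neq k}\psi_j$ has the law of $a(a+\xi-\xi^*)$, where $\xi$ is standard normal and $\xi^*$ is the maximum of $K-2$ further independent standard normal variables. Choose $a$ so that $\mathbb P(\xi^*-\xi>a)=1/4$. Then $a$ is at least the median of $\xi^*$, hence $a\geq c\sqrt{\ln K}$, and each $e_k$ equals $1/4$. Conditioning on $\xi^*$ shows that $T(\eta)\leq\eta/a$. Pad with one distant cluster of mass $1/(8r)-1$ and normalize. We get $\omega\geq r$ and $T(\eta)\leq Cr\eta/\sqrt{\ln K}$, and $\ln(K/r)\leq2\ln K$.
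\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}--\ref{thm:split} and Proposition~\ref{prop:ratio}]
Take $c_0=200^{-4}/9$. The lower bounds follow from Lemma~\ref{lem:gain}(i) and Lemma~\ref{lem:margin} with $\eta=\tau/2$, since $\cL_{\tau/2}\leq2\cL_\tau$.

For the upper bounds, take the mixtures of Lemma~\ref{lem:examples} with $\eta=9\tau$, and note that $\cL_{9\tau}\geq\cL_\tau/2$. For Theorems~\ref{thm:main} and~\ref{thm:com}, attach the second partition of Lemma~\ref{lem:second}. For Theorem~\ref{thm:split}, apply that lemma with two clusters, and give the first conditional law of $W$ to cluster $1$ and the second to all the others. Lemma~\ref{lem:gain}(ii) concludes the proof.
\end{proof}

\end{document}
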